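\documentclass[a4paper,UKenglish]{lipics-v2021}
\usepackage{amsmath,amssymb}
\newcommand{\val}{\operatorname{val}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb{E}}
\nolinenumbers

\title{Parsimonious Predictions without Density: Beyond the Hardness Thresholds of Unique Games and Max-2-CSP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bampis, Escoffier and Xefteris~\cite{bex} use a few predicted labels to speed up approximation schemes for dense instances. We show that, on arbitrary weighted instances, $o(n)$ predicted labels give guarantees that are $\mathcal{NP}$-hard to reach without them. Fix the alphabet size $q$, and suppose that the labels of a solution are revealed on $n/(\log n)^c$ random variables, for a small constant $c>0$. For \textsc{Unique Games}, if that solution has value $1-\epsilon$, we find in polynomial time one of value $1-O(\sqrt\epsilon)$, with an absolute hidden constant. For \textsc{Max}-2-\textsc{CSP} we obtain ratio $\Omega(q^{-2/3})$, and $\Omega(q^{-1/2})$ on instances of constant value, whereas the threshold without predictions is $q^{-1+o(1)}$ in both cases. The same holds for noisy predictions of vanishing bias. Conversely, $n/\mathrm{polylog}(n)$ predictions are necessary unless $\mathcal{NP}$ has subexponential circuits.
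\end{abstract}

\section{Introduction}
A learning-augmented algorithm receives, together with its input, hints from a predictor that may be wrong. Following Lykouris and Vassilvitskii~\cite{lv}, one asks that it be \textit{consistent} (good hints give a good solution), \textit{smooth} (the loss grows gradually with the error) and \textit{robust} (bad hints do no harm). Since hints have a cost, one also wants to use few of them~\cite{im}.

Bampis, Escoffier and Xefteris~\cite{bex} brought this concern to $\mathcal{NP}$-hard optimization. They sample $O(\log n)$ variables and ask for their values in an optimal solution. This replaces the exhaustive search in the scheme of Arora, Karger and Karpinski~\cite{akk} for dense instances. As they observe, so few predictions can be enumerated. Such predictions therefore save time but cannot overcome hardness of approximation, and the density assumption cannot be dropped.

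Cohen-Addad et al.~\cite{cohen} and Ghoshal et al.~\cite{gmm} allow more information: each label is revealed with probability $\gamma$, or is predicted with bias $\gamma$. They obtain nearly optimal cuts when the degrees exceed a threshold that grows as $\gamma$ decreases. On general graphs, \cite{cohen} improves the ratio $0.878$ for \textsc{Max-CUT} by $\tilde\Omega(\gamma^4)$, and Aamand et al.~\cite{aamand} improve it by $\tilde\Omega(\gamma^2)$ with predictions on edges. In each case, as the predictions become scarce, either a density assumption returns or the gain disappears. In this paper we show that a vanishing fraction of the labels can give a large gain on every instance.

\paragraph*{Approximation algorithms}
For a unique game of value $1-\epsilon$ over $q$ labels, Charikar, Makarychev and Makarychev~\cite{cmm} find a solution of value $1-O(\sqrt{\epsilon\log q})$. The Unique Games Conjecture~\cite{khot}, proved in the recent preprint~\cite{ugt}, says that for all $\epsilon,\delta>0$ and large $q$ it is $\mathcal{NP}$-hard to reach even value $\delta$. The analogous statement for 2-to-2 games was established earlier~\cite{kms}. \textsc{Max}-2-\textsc{CSP} has an $\Omega(\log q/q)$-approximation~\cite{kkt}. Minzer and Zheng~\cite{mz} showed that, for every $\epsilon>0$ and infinitely many $q$, it is $\mathcal{NP}$-hard to distinguish value at least $1-\epsilon$ from value at most $q^{-1+\epsilon}$.

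\subsection{Our contribution}
We consider the following problems. The value $\val(y)$ of a labeling $y$ is the weight of the constraints that it satisfies, and the weights sum to $1$.
\begin{itemize}
\item \textbf{\textsc{Max}-2-\textsc{CSP}:} Given weighted constraints on pairs of $n$ variables, find a labeling from $[q]$ of maximum value.
\item \textbf{$k$-to-$k$ \textsc{Games}:} The special case where, in each constraint, every label of either variable is compatible with at most $k$ labels of the other.
\item \textbf{\textsc{Unique Games}:} The special case where each constraint is a bijection.
\end{itemize}
Predictions of \emph{rate} $\gamma$ for a labeling $x$ are either its labels on $\gamma n$ random variables, or noisy labels of bias $\gamma$ (Section~\ref{prelim}). We begin with \textsc{Unique Games} (Section~\ref{ug}).

\begin{theorem}\label{thm:ug}
For all $q$ and $\epsilon>0$ there is a constant $c$ such that the following holds for all $\gamma\in(0,1]$. Given a unique game $\mathcal I$ and predictions of rate $\gamma$ for a labeling of value at least $1-\epsilon$, \textsc{LA-UG} runs in time $2^{(2/\gamma)^c}\mathrm{poly}(|\mathcal I|)$ and outputs a labeling of expected value at least $1-O(\sqrt\epsilon)$. The hidden constant is absolute.
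\end{theorem}

We then turn to arbitrary constraints (Sections~\ref{general} and~\ref{applications}).

\begin{theorem}\label{thm:csp}
For every $q$ there is a constant $c$ such that the following holds for all $\gamma\in(0,1]$. Given an instance $\mathcal I$ of \textsc{Max}-2-\textsc{CSP} and predictions of rate $\gamma$ for a labeling of value $\delta$, \textsc{LA-CSP} runs in time $2^{(2/\gamma)^c}\mathrm{poly}(|\mathcal I|)$ and outputs a labeling of expected value
\[
\Omega\Big(\max\Big\{\frac{\delta^{3/2}}{q^{1/2}},\ \frac{\delta}{q^{2/3}}\Big\}\Big).
\]
On $k$-to-$k$ games the expected value is also $\Omega(\delta^3/k)$. The hidden constants are absolute.
\end{theorem}

The rate affects only the running time, which is polynomial already for $\gamma=2(\log n)^{-1/c}$. Thus $n/(\log n)^{\Omega(1)}$ predictions overcome each of the hardness results of~\cite{ugt,kms,mz}. In Section~\ref{lower} we show that $n/(\log n)^{O(1)}$ predictions are also needed for this, unless $\mathcal{NP}$ has subexponential circuits.

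The closest earlier technique is the subexponential algorithm of Arora, Barak and Steurer~\cite{abs} for \textsc{Unique Games}, which Steurer~\cite{steurer} extended to $d$-to-1 games. From them we take the principle that many large eigenvalues yield a small set with many inner edges. From Kolla~\cite{kolla} we take the use of the top eigenspace of the label-extended graph. These algorithms search that eigenspace exhaustively. We instead project the predictions onto it. The variance of the result is governed by the diagonal of the projector, and when this diagonal is too large we find a set of $\mathrm{poly}(1/\gamma)$ variables, small enough for brute force.

Two further ideas give the stated bounds. For Theorem~\ref{thm:ug}, we raise the spectral cutoff geometrically while the unlabeled part shrinks. For Theorem~\ref{thm:csp}, we normalize the label-extended graph by a matrix built from the constraints themselves, in place of the degrees. This applies to every 2-CSP, and it loses a factor $k$ on $k$-to-$k$ games where degree normalization loses $k^2$. That saving is the source of the exponent $1/2$.

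We do not prove that the exponents $1/2$ and $2/3$ are optimal, and our results do not improve the ratio $0.878$ for \textsc{Max-CUT}.

\section{Notation and Preliminaries}\label{prelim}
\begin{definition}
An instance has a set $V$ of $n$ variables and a list of constraints. A constraint $e$ on distinct variables $u,v$ has a weight $w_e>0$ and a matrix $C_e\in\{0,1\}^{q\times q}$. A labeling $y$ satisfies it if $C_e(y_u,y_v)=1$.
\end{definition}
The alphabet size $q\ge2$ is a constant. We discard constraints with $C_e=0$ and ignore variables that occur in no constraint.

\begin{definition}
The \emph{matrix} of a set of constraints is the symmetric matrix, indexed by $V\times[q]$, whose entry $((u,a),(v,b))$ is the weight of those constraints on $u,v$ that the labels $a,b$ satisfy. Positive numbers $(d_v)_{v\in V}$ are \emph{degree bounds} if, for every $(v,a)$, the constraints on $v$ that can be satisfied with $v$ labeled $a$ have total weight at most $d_v$.
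\end{definition}
Let $M$ be the matrix of all constraints. In row $(v,a)$ of $M$, each entry is at most $d_v$ and the sum is at most $qd_v$.

\paragraph*{Prediction Model}
The predictor holds a labeling $x$, which need not be optimal. Predictions of rate $\gamma$ come in one of two forms.
\begin{itemize}
\item \emph{Sampled}, as in~\cite{bex}: we draw a multiset $S$ of $\lceil\gamma n\rceil$ variables uniformly with replacement, and learn $x_v$ for $v\in S$.
\item \emph{Noisy}, as in~\cite{cohen,gmm}: independently for each $v$, we receive $x_v$ with probability $\gamma$ and a uniform label otherwise, without being told which.
\end{itemize}
The labeling $x$ is fixed before the sample is drawn, whereas~\cite{bex} also allows errors that depend on $S$. Let $\chi\in\{0,1\}^{V\times[q]}$ be the indicator vector of $x$. We use the predictions only through the next lemma, proved in Appendix~\ref{app}.

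\begin{lemma}\label{lem:est}
Let $1\le\ell\le\gamma n$ be an integer and $\sigma=(\ell q/\gamma)^2$. From predictions of rate $\gamma$ we can generate $\ell$ independent random vectors, called \emph{estimates}. Each estimate $\xi$ has $\E\xi=\chi$ and satisfies $\E|F(\xi-\chi)|^2\le\sigma\tr(F^TF)$ for every fixed matrix $F$.
\end{lemma}
We only need constant $\ell$. If $\gamma n<\ell$, exhaustive search fits within our time bounds.

\paragraph*{Notation}
For a vector $f$ indexed by $V\times[q]$, $f_v\in\mathbb R^q$ is its block at $v$. We write $|\cdot|$ for the Euclidean norm, $\mathbf 1_a$ for a standard basis vector, and $d(T)=\sum_{v\in T}d_v$. The number $(M\chi)(v,a)$ is the weight that $v$ would satisfy with label $a$ if the other variables followed $x$. We call it the \emph{vote} for $a$ at $v$. As is customary, we treat eigendecompositions as exact.\footnote{Polynomially many bits of precision suffice. Each cutoff below can be moved slightly, into a spectral gap of inverse polynomial width, which changes only the constants.}

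\section{\textsc{Unique Games}}\label{ug}
In this section each $C_e$ is a permutation matrix and $d_v$ is the weight of the constraints on $v$, so $d(V)=2$. The two lemmas hold in general and are reused in Section~\ref{general}.

\subsection{Overview of Algorithm \textsc{LA-UG}}
We may assume $\epsilon\le1/4$. Let $\lambda_i=4^i\epsilon$, and let $L$ be the largest integer with $\lambda_L\le1/4$. We generate $L+2$ estimates and proceed as follows.
\begin{itemize}
\item With the first estimate, we replace constraints between variables of very different degrees by unary constraints (Section~\ref{votes}).
\item We keep a set $U$ of unlabeled variables, initially $V$. For $i=0,\dots,L$ we run a round with $\lambda=\lambda_i$:
\begin{enumerate}
\item We label small sets with light boundary by brute force (Section~\ref{small}).
\item With a fresh estimate, we compute a fractional labeling of $U$ (Section~\ref{qp}).
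\item We label the variables on which it is nearly integral (Section~\ref{round}).
\end{enumerate}
\item We label the remaining variables arbitrarily.
\end{itemize}

\subsection{Estimating Votes via Sampling and Predictions}\label{votes}
Given degree bounds, $\Delta>1$ and $\theta\in(0,1)$, let $R=\Delta^{1/\theta}$. The \emph{level} of $v$ is $\lfloor\log_Rd_v+r\rfloor$, for a shift $r\in[0,1)$. A constraint is \emph{flat} if its variables have the same level. Otherwise it is \emph{steep} if their degree bounds differ by a factor greater than $\Delta$, and \emph{lost} if not. A steep constraint \emph{belongs} to its variable of larger degree bound. Let $H$ be the matrix of the steep constraints, in which the rows of each $v$ retain only the constraints that belong to $v$.

\begin{lemma}\label{lem:steep}
We can find a shift for which at most a $\theta$ fraction of the total weight is lost. Moreover, every estimate $\xi$ and variable $v$ satisfy $\E|(H\xi-H\chi)_v|\le qd_v\sqrt{\sigma/\Delta}$.
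\end{lemma}
\begin{proof}
For a uniform shift, a constraint is lost with probability at most $\log_R\Delta=\theta$. There are at most $n+1$ essentially different shifts, and we take the best. In the rows of $v$, each entry of $H$ is at most $d_v/\Delta$, and the entries sum to at most $q^2d_v$. Their squares thus sum to at most $q^2d_v^2/\Delta$, and Lemma~\ref{lem:est} applies.
\end{proof}
Estimating votes over many light edges is also the basic step of~\cite{bex,cohen,gmm}.

Take $\theta=\epsilon$ and $\Delta=64q^2\sigma/\epsilon^2$, and let $b_v$ maximize $(H\xi)(v,\cdot)$. We form an instance $\mathcal I'$ by keeping the flat constraints and deleting the lost ones. A steep constraint $e$ on $u,v$ that belongs to $v$ is replaced by two unary constraints of weight $w_e$. One requires $v$ to take $b_v$. The other requires $u$ to take the label that $e$ matches with $b_v$.

For any labeling, the weight violated in $\mathcal I$ exceeds the weight violated in $\mathcal I'$ by at most $\epsilon$. The constraints of $\mathcal I'$ on $v$ still weigh at most $d_v$.

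Let $\epsilon'$ be the weight that $x$ violates in $\mathcal I'$. Consider the steep constraints belonging to $v$. Let $s_v$ be their weight, let $c_v$ be the part of it violated by $x$, and put $\eta_v=|(H\xi-H\chi)_v|$. If $b_v=x_v$, their replacements contribute $c_v$ to $\epsilon'$. Otherwise
\[
s_v-c_v=(H\chi)(v,x_v)\le(H\chi)(v,b_v)+2\eta_v\le c_v+2\eta_v,
\]
so they contribute at most $2s_v\le4c_v+4\eta_v$. By Lemma~\ref{lem:steep},
\begin{equation}\label{eq:eps}
\E\epsilon'\le4\epsilon+8q\sqrt{\sigma/\Delta}=5\epsilon .
\end{equation}

\subsection{Removing Small Sets}\label{small}
The next lemma is a pointwise version, for signed matrices, of the heat kernel argument of~\cite{abs}.

\begin{lemma}\label{lem:dich}
Let $A$ be a real symmetric matrix and $p$ a positive vector with $\sum_j|A_{ij}|p_j\le Bp_i$ for all $i$. Suppose that $p_i\le Rp_j$ whenever $i$ and $j$ are connected in the graph of nonzero entries of $A$. Let $0<\eta<\rho$, $0<\zeta<1$ and $K=\lceil(2BR/\eta)^2\zeta^{-B/\eta}\rceil$. In polynomial time we can either
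\begin{enumerate}
\item find $f\ne0$ with at most $K$ nonzero entries and $f^TAf\ge(\rho-\eta)|f|^2$, or
\item conclude that the projector $\Pi$ onto the eigenvalues of $A$ that are at least $\rho+\eta$ has $\Pi_{ii}\le\zeta$ for all $i$.
\end{enumerate}
\end{lemma}
\begin{proof}
By the Schur test, $A$ has operator norm at most $B$. Let $t=\ln(1/\zeta)/\eta$. We have $(e^{tA})_{ii}\ge e^{t(\rho+\eta)}\Pi_{ii}$. So if $(e^{tA})_{ii}\le e^{t\rho}$ for all $i$, the second outcome holds.

Otherwise pick $i$ with $(e^{tA})_{ii}>e^{t\rho}$ and let $g=e^{tA/2}\mathbf 1_i$. Then $|g|^2=(e^{tA})_{ii}\ge1$. The function $\varphi(s)=\ln(e^{sA})_{ii}$ is convex and $\varphi(0)=0$. Hence
\[
g^TAg/|g|^2=\varphi'(t)\ge\varphi(t)/t\ge\rho .
\]
Expanding the exponential gives $\sum_j|g_j|p_j\le e^{tB/2}p_i$. Since $g$ is supported on the component of $i$, it follows that $\sum_j|g_j|\le Re^{tB/2}$.

Let $f$ keep the $K$ entries of $g$ of largest absolute value. Then $|g-f|^2\le(\sum_j|g_j|)^2/K\le(\eta/2B)^2$, and
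\[
f^TAf\ge g^TAg-2B|g|\,|g-f|\ge(\rho-\eta)|g|^2 .
\]
As $|g|\ge|f|$, this is the first outcome.
\end{proof}

For $T\subseteq V$, let $\mathcal I'[T]$ consist of the constraints of $\mathcal I'$ whose variables all lie in $T$. For $z$ indexed by $U\times[q]$, define the \emph{residual} $r_e(z)$ of a constraint $e$ of $\mathcal I'[U]$ as follows. It is $|z_u-C_ez_v|$ if $e$ is binary on $u,v$, and $|z_v-\mathbf 1_b|$ if $e$ requires $v$ to take $b$. The \emph{energy} is $\mathcal E(z)=\sum_ew_er_e(z)^2$.

Let $z^T\mathcal Lz$ be the quadratic part of $\mathcal E$. Let $D$ be diagonal with entries $d_v$, and write $\|z\|^2=z^TDz$. Then $0\preceq\mathcal L\preceq2D$. The matrix $A=I-D^{-1/2}\mathcal LD^{-1/2}$ is nonnegative, and all binary constraints are flat. So $A$ satisfies the hypotheses of Lemma~\ref{lem:dich} with $p_{(v,a)}=\sqrt{d_v}$ and $B=1$. We apply the lemma with $\rho=1-3\lambda/2$, $\eta=\lambda/2$ and $\zeta=\epsilon/(2q\sigma)$.

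In the first outcome, $g=D^{-1/2}f$ has $g^T\mathcal Lg\le2\lambda\|g\|^2$. Summing over the binary constraints of $\mathcal I'[U]$, Cauchy--Schwarz gives
\[
\sum_ew_e\big||g_u|^2-|g_v|^2\big|\le\sqrt{g^T\mathcal Lg\cdot2\|g\|^2}\le2\sqrt\lambda\,\|g\|^2 .
\]
Consider the level sets $T=\{v:|g_v|^2>s\}$ for $s>0$. The left side is the integral of the weight between $T$ and $U\setminus T$, and $\|g\|^2$ is the integral of $d(T)$. So some nonempty level set $T$ is joined to $U\setminus T$ by weight at most $2\sqrt\lambda\,d(T)$, and $|T|\le K$.

We label $T$ optimally for $\mathcal I'[T]$, remove it from $U$, and repeat until the second outcome occurs. If $U$ becomes empty, we are done.

\subsection{Formulating the Quadratic Program}\label{qp}
Now the projector $\Pi$ onto the eigenvalues of $A$ that are at least $1-\lambda$ has diagonal at most $\zeta$. We take a fresh estimate $\xi$, restrict $\xi$ and $\chi$ to $U$, and solve
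\[
\min\ \mathcal E(z)\qquad\text{s.t.}\qquad\Pi D^{1/2}z=\Pi D^{1/2}\xi.\tag{QP}
\]
In the variable $D^{1/2}z$, the quadratic part of $\mathcal E$ is $I-A$. This matrix commutes with $\Pi$, and its eigenvalues on $\ker\Pi$ exceed $\lambda$. Hence (QP) has a unique solution $z$, and the component of $D^{1/2}z$ in $\ker\Pi$ does not depend on $\xi$.

Let $z^*$ solve (QP) with $\chi$ in place of $\xi$. As $\chi$ is feasible for that program,
\[
2\epsilon'\ge\mathcal E(\chi)=\mathcal E(z^*)+(\chi-z^*)^T\mathcal L(\chi-z^*)\ge\mathcal E(z^*)+\lambda\|\chi-z^*\|^2 .
\]
Condition on all earlier steps. The vector $z-z^*=D^{-1/2}\Pi D^{1/2}(\xi-\chi)$ has mean zero, and Lemma~\ref{lem:est} gives
\[
\E\|z-z^*\|^2\le\sigma\tr(\Pi D)\le2q\sigma\zeta=\epsilon .
\]
Using $\mathcal L\preceq2D$, and then removing the conditioning with~\eqref{eq:eps}, we get
\begin{equation}\label{eq:qp}
\E\,\mathcal E(z)\le12\epsilon,\qquad\E\|z-\chi\|^2\le11\epsilon/\lambda .
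\end{equation}

\subsection{Randomized Rounding}\label{round}
Draw one radius $r$ uniformly from $[1/4,1/2]$. If $|z_v-\mathbf 1_a|<r$, we give $v$ the label $a$ and remove it from $U$. At most one label can qualify. A variable that remains has $|z_v-\chi_v|\ge1/4$, so the remaining set $U'$ satisfies
\begin{equation}\label{eq:left}
d(U')\le16\|z-\chi\|^2 .
\end{equation}

Call a constraint of $\mathcal I'[U]$ \emph{spoiled} if this step labels one of its variables, but does not label all of them in a way that satisfies it. Let $e$ be binary, and suppose that $u$ gets $a$ while $v$ does not get the matching label. Then $\mathbf 1_a$ is the basis vector nearest to $z_u$, and
\[
|z_u-\mathbf 1_a|<r\le|z_u-\mathbf 1_a|+r_e(z).
\]
This has probability at most $4r_e(z)$, and so does the symmetric event. A spoiled unary constraint has $r_e(z)\ge\sqrt2-1/2$. In both cases $e$ is spoiled with probability at most $8r_e(z)$. Given $z$, the expected spoiled weight is therefore at most
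\begin{equation}\label{eq:spoil}
8\sum_ew_er_e(z)\le8\sqrt{d(U)\,\mathcal E(z)} .
\end{equation}

\subsection{Analysis of \textsc{LA-UG}}
\begin{proof}[Proof of Theorem~\ref{thm:ug}]
Let $U_i$ be the unlabeled set at the start of round $i$, and $U_{L+1}$ the set left at the end. By~\eqref{eq:qp} and~\eqref{eq:left}, $\E d(U_{i+1})\le176\cdot4^{-i}$. Hence $\E d(U_i)\le704\cdot4^{-i}$ for all $i\ge0$.

Take a constraint of $\mathcal I'$ that the output violates, and consider the first step that labels one of its variables. There are four cases.
\begin{itemize}
\item It lies inside a small set $T$. These sets are disjoint and are labeled optimally, so such constraints weigh at most $\epsilon'$ in total.
\item It joins a small set to the rest of $U$ in round $i$. The expected weight is at most $2\sqrt{\lambda_i}\,\E d(U_i)=O(2^{-i}\sqrt\epsilon)$.
\item It is spoiled in round $i$. By~\eqref{eq:qp}, \eqref{eq:spoil} and Cauchy--Schwarz, the expected weight is at most $8\sqrt{12\epsilon\,\E d(U_i)}=O(2^{-i}\sqrt\epsilon)$.
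\item It lies inside $U_{L+1}$. Since $4^{-L}<16\epsilon$, the expected weight is $O(\epsilon)$.
\end{itemize}
Summing over $i$ and adding the lost constraints gives expected violated weight $O(\sqrt\epsilon)$, with an absolute constant.

For fixed $q$ and $\epsilon$, the numbers $R$ and $1/\zeta$ are polynomial in $1/\gamma$, and $\eta\ge\epsilon/2$. Thus $K$ is polynomial in $1/\gamma$ in every round. The running time is $q^K\mathrm{poly}(|\mathcal I|)$.
\end{proof}

\subsection{LAA Framework}
\paragraph*{Consistency \& Smoothness.}
Fix an optimal labeling, of value $OPT$. Let \textit{error} be the total weighted degree of the variables on which $x$ differs from it. Then $\val(x)\ge OPT-\textit{error}$. For a constant $\epsilon_0>0$, run \textsc{LA-UG} with every $\epsilon=2^{-j}\ge\epsilon_0$ and keep the best output. Its expected value is at least $1-O(\sqrt{\epsilon_0+1-OPT+\textit{error}})$.

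\paragraph*{Robustness.}
As in~\cite{bex}, we can also run an algorithm that ignores the predictions, here that of~\cite{cmm}, and return the better labeling.

\section{General Binary Constraints}\label{general}
For general constraints, $\chi$ need not be close to a top eigenspace. We therefore split the instance in two. One part consists of small clusters with bounded overlap. On the other part we can estimate all the votes.

In this section the weights need not sum to $1$. We are given a partition of each set $\{v\}\times[q]$ into \emph{cells}, such that each constraint \emph{joins} two cells $P,P'$: all its satisfying pairs lie in $P\times P'$. Let $d_v$ be the largest total weight of the constraints at a cell of $v$. These numbers are degree bounds. Put $d_P=d_v$ for each cell $P$ of $v$, and define
\[
\Gamma=\sum_vd_v,\qquad\Lambda=\sum_v\max_a\sum_{u,b}M((v,a),(u,b)).
\]
Every labeling has value at most $\min\{\Gamma,\Lambda\}/2$. The entries of $M$ sum to at most $q\Lambda$ and no $C_e$ is zero. So the total weight is at most $q\Lambda/2$, and $\Gamma\le q\Lambda$.

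\begin{theorem}\label{thm:general}
Given predictions of rate $\gamma$ for $x$, we can find a labeling of expected value at least
\[
\max\Big\{\frac{\Lambda}{4q},\ \frac{\val(x)^3}{2^{19}\,\Gamma\Lambda}\Big\}
\]
in time $2^{(2/\gamma)^c}\mathrm{poly}(|\mathcal I|)$, where $c$ depends only on $q$.
\end{theorem}

We compute several labelings and return the best. For the first, each variable independently takes, with probability $1/2$, the label that maximizes its row sum in $M$, and otherwise a uniform label. The expected value is at least $\Lambda/(4q)$. If $\val(x)\le\Lambda/q$, this is at least $\val(x)/4\ge\val(x)^3/(\Gamma\Lambda)$ and we are done.

Otherwise, by trying $O(\log q)$ values, we may assume that we know $h\ge\Lambda/(2q)$ with $\val(x)/2\le h\le\val(x)$. We generate one estimate $\xi$ and set
\[
\tau=\frac h{64\Lambda},\qquad\kappa=\frac h{64\Gamma}\ge\frac1{128q^2},\qquad\alpha=\frac{\tau\kappa}4 .
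\]
Apply Lemma~\ref{lem:steep} with $\theta=1/(4q^2)$ and $\Delta=q^2\sigma/\kappa^2$. The lost weight is at most $\Lambda/(8q)\le h/4$, and
\begin{equation}\label{eq:steep}
\E\sum_v|(H\xi-H\chi)_v|\le\kappa\Gamma=h/64 .
\end{equation}

\subsection{Decomposing the Instance}
\begin{lemma}\label{lem:decomp}
In polynomial time, without using the predictions, we can partition the flat constraints into sets $E_0,E_1,\dots,E_J$ and compute a matrix $F$ with the following properties.
\begin{enumerate}
\item For $j\ge1$, the constraints of $E_j$ join cells of a set $T_j$, called a \emph{cluster}, of at most $K=(2/\gamma)^{O_q(1)}$ cells. Each cell is in at most $1/\alpha$ clusters.
\item If $M_0$ is the matrix of $E_0$, then $\E\sum_v\max_a|(F\xi-M_0\chi)(v,a)|\le3h/64$.
\end{enumerate}
\end{lemma}
\begin{proof}
Initially $E_0$ contains all flat constraints. For the current $E_0$, define a symmetric matrix $N$ by
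\begin{equation}\label{eq:N}
g^TNg=\tau\sum_{e\in E_0}w_e\big(|C_e^Tg_u|^2+|C_eg_v|^2\big)+\kappa\sum_vd_v|g_v|^2,
\end{equation}
where $u,v$ in the first sum are the variables of $e$. It is block diagonal, with blocks $N_v\succeq\kappa d_vI$. Since $C_e$ has entries in $\{0,1\}$, the squared norm of each of its rows and columns equals its sum. Therefore
\begin{equation}\label{eq:nu}
\nu:=\sum_v\max_aN_v(a,a)\le\tau\Lambda+\kappa\Gamma=h/32 .
\end{equation}

Let $A=N^{-1/2}M_0N^{-1/2}$, and let $s_{uv}$ be the sum of the entries in block $(u,v)$ of $M_0$. Block $(u,v)$ of $A$ has operator norm at most $s_{uv}/(\kappa\sqrt{d_ud_v})$, and $\sum_vs_{uv}\le q^2d_u$. As $E_0$ is flat, both $A$ and $-A$ satisfy the hypotheses of Lemma~\ref{lem:dich} with $p_{(v,a)}=\sqrt{d_v}$ and $B=q^3/\kappa$. Apply the lemma to both, with $\rho=3/4$, $\eta=1/4$ and $\zeta=1/(2q^2B^2\sigma)$. The resulting $K$ is $(2/\gamma)^{O_q(1)}$.

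\emph{Extracting a cluster.} Suppose that either application returns a vector $f$. By~\eqref{eq:N}, $N$ is block diagonal even with respect to the cells. So $g=N^{-1/2}f$ is supported on at most $K$ cells, and $|g^TM_0g|\ge\frac12g^TNg$. Write $g_P$ for the restriction of $g$ to a cell $P$. If $e$ joins $P$ and $P'$, then $|g_u^TC_eg_v|$ is at most both $|g_P||C_eg_v|$ and $|g_{P'}||C_e^Tg_u|$. Hence
\[
2|g_u^TC_eg_v|\le\frac\tau2\big(|C_e^Tg_u|^2+|C_eg_v|^2\big)+\frac2\tau\min\{|g_P|^2,|g_{P'}|^2\}.
\]
Multiply by $w_e$, sum over $E_0$ and compare with~\eqref{eq:N}. The first terms cancel, leaving
\[
\sum_{e\in E_0}w_e\min\{|g_P|^2,|g_{P'}|^2\}\ge\alpha\sum_Pd_P|g_P|^2 .
\]
Integrating over the level sets of $|g_P|^2$, we find a nonempty set $T$ of at most $K$ cells whose inner constraints in $E_0$ weigh at least $\alpha\sum_{P\in T}d_P$.

While some $P\in T$ meets inner constraints of weight less than $\alpha d_P$, delete it from $T$. Each deletion strictly increases the inner weight minus $\alpha\sum_{P\in T}d_P$, so $T$ never becomes empty. We make the final $T$ a cluster, move its inner constraints from $E_0$ to a new set $E_j$, and repeat.

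Each cluster containing $P$ uses at least $\alpha d_P$ of the weight at $P$, which totals at most $d_P$. This proves the first property. The process ends because every cluster removes a constraint.

\emph{Estimating the votes.} At the end, the projector $\Pi$ onto the eigenvalues of $A$ of absolute value at least $1$ has diagonal at most $2\zeta$. Put $F=N^{1/2}A\Pi N^{1/2}$. Then $F\xi-M_0\chi=N^{1/2}r$, where
\[
r=A\Pi N^{1/2}(\xi-\chi)-A(I-\Pi)N^{1/2}\chi .
\]
The two terms are orthogonal. The second has squared norm at most $\chi^TN\chi\le\nu$. Each diagonal block of $\Pi$ has trace at most $2q\zeta$, and $\tr N\le q\nu$. So by Lemma~\ref{lem:est} the first term has expected squared norm at most
\[
B^2\sigma\tr(\Pi N)\le2q^2B^2\sigma\zeta\,\nu=\nu .
\]
Thus $\E|r|^2\le2\nu$. Finally, $|(N^{1/2}r)(v,a)|\le\sqrt{N_v(a,a)}\,|r_v|$. By Cauchy--Schwarz and~\eqref{eq:nu}, the expectation in the second property is at most $\sqrt\nu\,\E|r|\le\sqrt2\,\nu\le3h/64$.
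\end{proof}

\subsection{Solving the Two Parts}
\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $h_1$ be the weight that $x$ satisfies in $E_1\cup\dots\cup E_J$. Let $h_2$ be the weight that it satisfies in $E_0$ and among the steep constraints. Since $h_1+h_2\ge3h/4$, we have $h_1\ge h/2$ or $h_2\ge h/4$. We build one labeling for each case.

\emph{The clusters.} A \emph{configuration} $\phi$ consists of an index $j\ge1$ and labels for some of the variables that have a cell in $T_j$. Its value $\val(\phi)$ is the weight of the constraints of $E_j$ that it labels completely and satisfies. There are at most $J(q+1)^K$ configurations. We solve
\[
\max\sum_\phi\pi_\phi\val(\phi)\qquad\text{s.t.}\qquad\sum_{\phi\text{ labels }v}\pi_\phi\le1\quad\forall v,\qquad\pi\ge0.\tag{LP}
\]
For each $j$, restrict $x$ to the variables $v$ for which $(v,x_v)$ lies in a cell of $T_j$, and give this configuration mass $\alpha$. By Lemma~\ref{lem:decomp} this solution is feasible, and its objective value is $\alpha h_1$.

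We round an optimal solution in the manner of Kleinberg and Tardos~\cite{kt}. Each configuration gets an independent exponential clock of rate $\pi_\phi$. Each variable copies its label from the earliest configuration that labels it, and is labeled arbitrarily if there is none. If $\phi$ labels both $u$ and $v$, then with probability at least $\pi_\phi/2$ it is the earliest among those that label $u$ or $v$. For fixed $u,v$ these events are disjoint. So the expected value is at least $\alpha h_1/2$.

\emph{The remaining constraints.} Let $m=(M_0+H)\chi$. Then $\sum_vm(v,x_v)\ge h_2$, and $m\le M\chi$ entrywise. Let $y_v$ maximize $(F\xi+H\xi)(v,\cdot)$. By~\eqref{eq:steep} and Lemma~\ref{lem:decomp},
\[
\E\sum_vm(v,y_v)\ge h_2-2\Big(\frac h{64}+\frac{3h}{64}\Big)=h_2-\frac h8 .
\]
Put each variable in a set $Y$ independently with probability $1/2$, and label $Y$ according to $y$. Each $u\notin Y$ takes the label that satisfies the most weight towards $Y$, which is at least as much as $x_u$ would satisfy. The expected value is therefore at least
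\[
\frac14\,\E\sum_v(M\chi)(v,y_v)\ge\frac14\Big(h_2-\frac h8\Big).
\]

One of the two labelings thus has expected value at least
\[
\min\Big\{\frac{\alpha h}4,\frac h{32}\Big\}=\frac{h^3}{2^{16}\Gamma\Lambda}\ge\frac{\val(x)^3}{2^{19}\Gamma\Lambda}.
\]
The running time is polynomial in $|\mathcal I|$ and $(q+1)^K$.
\end{proof}

\section{Applications}\label{applications}
We now prove Theorem~\ref{thm:csp}. The weights sum to at most $1$ and $\val(x)=\delta$. Algorithm \textsc{LA-CSP} applies Theorem~\ref{thm:general} with the two choices of cells below and returns the better labeling.

\paragraph*{$k$-to-$k$ \textsc{Games}}
Use one cell per variable. Then $\Gamma\le2$ and $\Lambda\le2k$, so the expected value is at least $\delta^3/(2^{21}k)$.

\paragraph*{\textsc{Max}-2-\textsc{CSP}}
With one cell per variable, $\Gamma\le2$ on any instance. The geometric mean of the two bounds in Theorem~\ref{thm:general} is at least
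\[
\Big(\frac\Lambda{4q}\cdot\frac{\delta^3}{2^{20}\Lambda}\Big)^{1/2}=\frac{\delta^{3/2}}{2^{11}\sqrt q}.
\]
For the second choice, split each constraint $e$ into one constraint of weight $w_e$ per satisfying pair, and let every cell be a single pair $(v,a)$. This changes neither $M$ nor the value of any labeling, and now $\Gamma=\Lambda$. A weighted geometric mean gives
\[
\Big(\frac\Lambda{4q}\Big)^{2/3}\Big(\frac{\delta^3}{2^{19}\Lambda^2}\Big)^{1/3}\ge\frac\delta{256\,q^{2/3}}.
\]
This completes the proof of Theorem~\ref{thm:csp}. Consistency and smoothness follow from $\delta\ge OPT-\textit{error}$. For robustness we also run the algorithm of~\cite{kkt}.

\section{The Number of Predictions}\label{lower}
The enumeration argument of~\cite{bex} shows that $O(\log n)$ predictions cannot overcome an $\mathcal{NP}$-hard gap. A direct sum argument gives a much stronger limit.

\begin{theorem}\label{thm:lower}
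Fix $q$ and constants $0<c_0<c_1$ such that distinguishing $OPT\ge c_1$ from $OPT\le c_0$ is $\mathcal{NP}$-hard, under many-one reductions, for one of our three problems. Fix $\theta>0$. Call a polynomial-time algorithm \emph{successful} if, from sampled predictions for any labeling of value at least $c_1$, it achieves expected value at least $c_0+\theta$.
\begin{enumerate}
\item If for every $C$ some successful algorithm uses $|S|=\lceil n/(\log n)^C\rceil$, then \textsc{SAT} on inputs of length $m$ has circuits of size $2^{O(m^\beta)}$ for every $\beta>0$.
\item If for some $\beta>0$ a successful algorithm uses $|S|=\lceil n^{1-\beta}\rceil$, then $\mathcal{NP}\subseteq\mathcal P/\mathrm{poly}$.
\end{enumerate}
\end{theorem}
\begin{proof}
After padding with unused variables, the reduction maps formulas of length $m$ to instances with exactly $t=\mathrm{poly}(m)$ variables. For each satisfiable formula, fix a labeling of value at least $c_1$. Choose $Z$ such that $|S|/Z\le\theta/2$ when $n=Zt$. We can take $Z=2^{O(t^{1/C})}$ in the first case and $Z=\mathrm{poly}(t)$ in the second.

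Let $\mathcal Y$ be any nonempty set of satisfiable formulas of length $m$. Draw $Z$ of them independently and uniformly. Run the algorithm on the disjoint union of their instances, with weights divided by $Z$ and predictions from the fixed labelings. Let $i\in[Z]$ be uniform. On part $i$, the output has expected value at least $c_0+\theta$, so its value exceeds $c_0$ with probability at least $\theta$. The sample meets part $i$ with probability at most $\theta/2$.

Hence we can fix $i$, a sample that avoids part $i$, the coins and the other $Z-1$ formulas, so that the value on part $i$ exceeds $c_0$ for at least a $\theta/2$ fraction of $\mathcal Y$. The predictions no longer depend on the $i$-th formula and can be hard-wired. This gives a circuit of size $\mathrm{poly}(Z,m)$ that accepts a $\theta/2$ fraction of $\mathcal Y$ and no unsatisfiable formula.

Start with all satisfiable formulas, and repeat on those not yet accepted. The disjunction of $O(m/\theta)$ such circuits decides \textsc{SAT} on length $m$. In the first case, taking $C$ large gives any desired $\beta$.
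\end{proof}

For suitable $q$, the algorithms of Theorems~\ref{thm:ug} and~\ref{thm:csp} are successful on the gaps of~\cite{ugt,kms,mz}. Unless $\mathcal{NP}$ has subexponential circuits, the number of sampled predictions needed to cross these gaps in polynomial time is therefore $n/(\log n)^{\Theta(1)}$.

\appendix
\section{Missing material of Section~\ref{prelim}}\label{app}
\begin{proof}[Proof of Lemma~\ref{lem:est}]
It suffices to produce $\ell$ independent vectors with mean $\chi$ and covariance at most $\sigma I$.

\emph{Sampled predictions.} Split the draws into $\ell$ batches of equal size $s\ge\gamma n/(2\ell)$, discarding any remainder. For a batch $v_1,\dots,v_s$ let $\xi=\frac ns\sum_j\mathbf 1_{(v_j,x_{v_j})}$. Its mean is $\chi$. Its covariance is at most $(n/s)I$, and $n/s\le2\ell/\gamma\le\sigma$.

\emph{Noisy predictions.} We first turn one noisy label of bias $\gamma$ into $\ell$ independent noisy labels of bias $\gamma'=\gamma/(\ell q)$. Let $\mu_a$ be the law on $[q]^\ell$ of $\ell$ such labels when the true label is $a$, and let $\bar\mu$ be the average of the $\mu_a$. For all $a,b$ we have, pointwise,
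\[
\frac{\mu_a}{\mu_b}\ge\Big(\frac{1-\gamma'}{1-\gamma'+q\gamma'}\Big)^\ell\ge(1-q\gamma')^\ell\ge1-\gamma .
\]
So $\mu'_a=(\mu_a-(1-\gamma)\bar\mu)/\gamma$ is a probability distribution, and the $\mu'_a$ also average to $\bar\mu$. On receiving the label $a$ for $v$, we draw a tuple from $\mu'_a$. Its law is $\gamma\mu'_{x_v}+(1-\gamma)\bar\mu=\mu_{x_v}$, as required.

If $b$ is the $j$-th label in this tuple, the $j$-th estimate has entries
\[
\xi(v,a)=\frac1{\gamma'}\Big(\mathbf 1[a=b]-\frac{1-\gamma'}q\Big).
\]
Its blocks are independent, with mean $\chi_v$ and covariance at most $I/\gamma'^2=\sigma I$.
\end{proof}

\end{document}
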